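# Memory Bounds and Small Working Sets for Nonconvex Programming Problems with Few Variables and Many Constraints

Claude

*Autonomous unpublished manuscript*

A convex program with a fixed number of variables and $m$ constraints can be solved in a few passes over the constraints while very few of them are stored. We prove that this fails for nonconvex programs, even when only a KKT point is wanted. There are problems with four variables, a linear objective, and linear or concave quadratic constraints, satisfying Slater's condition, positive independence, and the normal cone condition, on which every randomized $p$-pass algorithm needs $\Omega(m/(p^7\log^5m))$ bits of memory to come within $1/m$ of a KKT point. This is optimal up to a factor polynomial in $p$ and $\log m$. We then prove that a random linear perturbation of the objective removes the obstruction. For normalized polynomial problems with fixed dimension, degree, error bound constant, perturbation size, and failure probability, $O(\log m)$ constraints determine the global minimizer of the perturbed problem. It can be found exactly in $O(\log^2m)$ passes with $O(\log^2m)$ stored numbers, or with $O(m\log m)$ arithmetic operations.

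## 1. Introduction

This paper is about the nonlinear program

$$\min\ f(x),\qquad \text{s.t.}\quad g_i(x)\le 0,\quad i=1,\dots,m, \tag{1}$$

in which $x\in R^n$, the dimension $n$ is fixed, and $m$ is large. Convexity is not assumed.

Feng et al. [1] proved that a combined homotopy leads from almost every interior point to a KKT point of (1), provided that the feasible set is regular and satisfies the normal cone condition. Yu et al. [2] merged the constraints into one aggregate function. Zhou and Yu [3] considered problems whose constraint derivatives are too numerous to be stored, and flattened the aggregate function so that only nearly active constraints are differentiated. One evaluation of their homotopy and its Jacobian needs one pass over the constraints and $O(n^2)$ stored numbers. In most of their experiments, the iteration count changes little as $m$ grows by several orders of magnitude. It is natural to ask whether some method can guarantee both small memory and few passes.

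For linear programs, and more generally for convex programs whose small subproblems can be solved, the answer is yes. Megiddo [4] solved linear programs of fixed dimension in linear time, and Clarkson [5] gave sampling methods that extend to convex constraints. Chan and Chen [6] and Assadi et al. [7] developed multipass algorithms. In particular, $O(nr)$ passes suffice when about $m^{1/r}$ constraints are stored, and the accompanying memory lower bounds for $p$ passes have the form $m^{\Omega(1/p)}$. For nonconvex polynomial programs, the general exact methods [8] need $m^{O(n)}$ operations.

We answer the question for nonconvex programs in two parts. Theorem 12 shows that, under the hypotheses of [3] and with only four variables, a method making polylogarithmically many passes needs nearly linear memory in the worst case. The bound is unconditional and places no restriction on the computations performed. Theorems 15 and 16 show that Clarkson's method does solve most problems of a fixed class of well-conditioned polynomial programs, and solves them globally. Here "most" refers to a random linear term of fixed size in the objective. The constraints are arbitrary within the class and are not perturbed.

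The closest earlier lower bounds are of two kinds. Vavasis [9] and Hollender and Zampetakis [10] hide a path in a smooth black-box objective. We use this idea too, but query bounds do not apply to an algorithm that reads the entire problem in each pass. Polynomial communication bounds for discrete local search and for potential games were proved in [11, 12]. To obtain a nearly linear bound for explicit constraints, we combine pointer chasing [13] with set intersection, a combination used in another form by Assadi et al. [14], and encode it with a nearly linear number of quadratics. The positive result is a smoothed analysis in the sense of [15]. It uses quantitative forms of the generic optimality conditions of [16, 17].

Section 2 constructs the functions behind the hard problems. Section 3 proves the lower bound. Section 4 gives the working set theorem and the procedure based on it, and Section 5 concludes. First we fix notation and state three definitions and three known lemmas.

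We write $g_{\max}=\max_i g_i$, $\Omega=\{g_{\max}\le0\}$, $\Omega^0=\{g_{\max}<0\}$, $I(x)=\{i\mid g_i(x)=0\}$, $[w]=\{1,\dots,w\}$, and $t_+=\max\{t,0\}$. The norm $\|\cdot\|$ is Euclidean. The letters $C,c$ denote positive constants that may change from line to line. They are absolute in Sections 2 and 3 and depend only on the dimension and the degree in Section 4.

**Definition 1.** A point $x\in\Omega$ is a *KKT point* if $-\nabla f(x)$ belongs to the cone $N(x)$ generated by $\{\nabla g_i(x)\mid i\in I(x)\}$. Problem (1) is *regular* if $\Omega$ is bounded, $\Omega^0\neq\emptyset$, and the active gradients are positively independent at every feasible point. It satisfies the *normal cone condition* if $(x+N(x))\cap\Omega^0=\emptyset$ for every $x\in\Omega\setminus\Omega^0$.

**Definition 2.** Let $X=[-1,1]^n$ and $\kappa\ge1$. The class $\mathcal P(n,d,\kappa)$ consists of the problems (1) whose functions are polynomials of degree at most $d$ with coefficients in $[-1,1]$, for which $\emptyset\ne\Omega\subset(-1,1)^n$ and

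$$\operatorname{dist}(x,\Omega)\le\kappa\, g_{\max}(x)_+,\qquad x\in X. \tag{2}$$

A *tilt of size* $\sigma$ replaces $f$ by $f_a(x)=f(x)+a^Tx$, where $a$ is uniform on $[-\sigma,\sigma]^n$.

After rescaling, every regular polynomial problem belongs to one of these classes, by Robinson's error bound [18] and compactness.

**Definition 3.** A *$p$-pass algorithm with $s\ge1$ bits* reads $g_1,\dots,g_m$ in this order $p$ times and retains at most $s$ bits after reading each constraint. It has free access to $m$, the objective, its position in the list, and a random string. Its computations are otherwise unrestricted.

**Lemma 4** (see [19]). *If $\pi$ is a uniform permutation of $[w]$ and $F_1,\dots,F_w$ are nonnegative functions on $[w]$, then*

$$\mathbb E\prod_vF_v(\pi(v))\le\prod_v\Big(\frac1w\sum_{v'}F_v(v')^2\Big)^{1/2}.$$

**Lemma 5** (see [20]). *Let a probability measure on a finite subset of a Euclidean space of fixed dimension be given, and let $0<\varepsilon\le1/2$. With probability at least $1/2$, a sample of $O(\varepsilon^{-1}\log\varepsilon^{-1})$ independent points meets every open half-space of measure greater than $\varepsilon$.*

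**Lemma 6** (see [8, Chapters 13 and 14]). *Fix the dimension and the degree. A global minimizer of a polynomial on a nonempty compact set defined by $r$ polynomial inequalities can be computed with $r^{O(1)}$ arithmetic operations and comparisons. It is returned as an algebraic point described by $O(1)$ numbers, at which the sign of a further polynomial of that degree can be found with $O(1)$ operations.*

## 2. The Channel Function and Its Quadratic Minorants

The function constructed here increases in one variable $t$, except inside a channel, where it decreases. The channel moves from one position to the next by widening and then narrowing. Both changes take place at a geometric rate, and this keeps the number of constraints small.

Let $w\ge8$ be a power of two, let $k\ge3$, and put

$$R=16w=2^\ell,\qquad T=(2k-1)\ell,\qquad b(v)=8v-4\quad(v\in[w]).$$

Points are written $y=(t,u_1,u_2)$. We use the sets $D=[0,T]\times[0,8w]^2$ and $E=[-1,T+1]\times\mathbb R^2$. With $S(\tau)=10\tau^3-15\tau^4+6\tau^5$, define

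$$\chi(\tau)=2^l(1+S(\tau-l)),\qquad l\le\tau\le l+1,\quad l=0,\dots,\ell-1.$$

This is an increasing $C^2$ function from $[0,\ell]$ onto $[1,R]$. Its first two derivatives vanish at the integers.

Divide $[0,T]$ into *periods* of length $\ell$, numbered $0,\dots,2k-2$. Each coordinate $u_i$ has a radius $r_i(t)$ and a center $c_i(t)$. On a period with local time $\tau$, the coordinate *rests at* $v$, *opens from* $v$, or *closes on* $v$ if its radius is $1$, $\chi(\tau)$, or $\chi(\ell-\tau)$, respectively, and

$$c_i=b(v)\,\frac{R-r_i}{R-1}.$$

Let $v_0,\dots,v_k\in[w]$. In period $0$, $u_1$ closes on $v_1$ and $u_2$ closes on $v_0$. For $j=1,\dots,k-1$, *stage* $j$ consists of periods $2j-1$ and $2j$. Its *address coordinate* is $u_1$ for odd $j$ and $u_2$ for even $j$. During the stage, the address coordinate rests at $v_j$, while the other coordinate first opens from $v_{j-1}$ and then closes on $v_{j+1}$. Extend the radii and centers as constants outside $[0,T]$.

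These functions are $C^2$, and the radii do not depend on the sequence $(v_j)$. Since $b(v)/(R-1)\le1/2$ and $\chi(\tau+1)=2\chi(\tau)$,

$$|r_i'|+|r_i''|+|c_i'|+|c_i''|\le Cr_i, \tag{3}$$

$$r_i(t)\le2r_i(\tau),\qquad |c_i(t)-c_i(\tau)|\le r_i(\tau)/2\qquad\text{if }|t-\tau|\le1. \tag{4}$$

The *channel function* of the sequence is

$$F(y)=(1+t)\Psi(\zeta),\qquad \zeta_i=\frac{u_i-c_i(t)}{r_i(t)},\qquad \Psi(\zeta)=1-2(1-\|\zeta\|^2)_+^3. \tag{5}$$

On $E$ we have $F\le1+t$ and $|F|\le2T$, and $F=1+t$ wherever $\|\zeta\|\ge1$. For a direction $e=(e_0,e_1,e_2)$, put $\|e\|_t^2=e_0^2+\sum_{i=1}^2(e_i/r_i(t))^2$. By (3), the first two derivatives of $\zeta$ are bounded in this norm on $\{\|\zeta\|\le1\}$. Hence

$$|\nabla F(y)^Te|\le CT\|e\|_t,\qquad |e^T\nabla^2F(y)e|\le CT\|e\|_t^2\qquad(y\in E). \tag{6}$$

Call $y\in D$ *terminal* if $t=T$ and $\|\zeta\|\le0.1$. At a terminal point, the coordinate that closed last is within $0.1$ of $b(v_k)$.

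**Proposition 7.** *There is an absolute constant $c_0>0$ such that every nonterminal $y\in D$ has a direction $e$, feasible for $D$, with $\|e\|_t=1$ and $\nabla F(y)^Te\le-c_0$.*

*Proof.* The vector $\nabla\Psi$ is a nonnegative multiple of $\zeta$, and $\|\nabla\Psi\|=12\|\zeta\|(1-\|\zeta\|^2)_+^2$. If $(1+t)\|\nabla\Psi\|\ge c_0$, take

$$e=-(0,r_1\zeta_1,r_2\zeta_2)/\|\zeta\|.$$

This direction points to $(t,c_1(t),c_2(t))\in D$, and $\nabla F^Te=-(1+t)\|\nabla\Psi\|$.

Otherwise, (3) gives $|\partial_tF-\Psi|\le Cc_0$. Choose $c_0\le1/3$ so that this is at most $0.4$. Since $\|\nabla\Psi\|>1/3$ for $0.1\le\|\zeta\|\le0.9$, two cases remain.

If $\|\zeta\|<0.1$, then $\Psi\le-0.9$ and $t<T$, so $e=(1,0,0)$ works. If $\|\zeta\|>0.9$, then $\Psi\ge0.9$. Moreover $t>0$, because $\|\zeta\|\le1/\sqrt2$ on the face $t=0$ of $D$. So $e=(-1,0,0)$ works. □

For a *site* $q=(\tau,\xi_1,\xi_2)\in D$, define

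$$\rho_i(q)=\max\Big\{r_i(\tau),\frac{|\xi_i-c_i(\tau)|}{8}\Big\},\qquad |e|_q^2=e_0^2+\sum_{i=1}^2\frac{e_i^2}{\rho_i(q)^2},$$

and the concave quadratic

$$\varphi_q(y)=F(q)+\nabla F(q)^T(y-q)-K|y-q|_q^2. \tag{7}$$

**Proposition 8.** *Let $K=C_1T$ for a sufficiently large absolute integer $C_1$. For every channel function, every site $q$, and every $y\in E$,*

1. *$0\le F(y)-\varphi_q(y)\le2K|y-q|_q^2$ if $|y-q|_q\le1$;*
2. *$\varphi_q(y)\le-3T$ if $|y-q|_q\ge1$.*

*In particular, $\varphi_q\le F$ on $E$.*

*Proof.* On the convex set $\{y\in E\mid |y-q|_q\le1\}$, the bounds (6) hold with $|e|_q$ in place of $\|e\|_t$. Indeed, if $\rho_i(q)=r_i(\tau)$ for both $i$, this follows from (4). If $\rho_i(q)>r_i(\tau)$ for some $i$, then on this set

$$|u_i-c_i(t)|\ge7\rho_i(q)-r_i(\tau)/2>r_i(t),$$

so $F=1+t$ there. Taylor's formula now gives item 1. Item 2 follows from $\varphi_q(y)\le2T+CT|y-q|_q-K|y-q|_q^2$. □

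Let $\delta$ be the largest power of two not exceeding $c/K$, where the small constant $c$ is fixed in Proposition 9. Let $G_i(\tau)$ be the set of $\xi\in[0,8w]$ such that, for some integer $0\le l\le\ell$, $\xi$ is a multiple of $\delta2^l$ and $|\xi-c_i(\tau)|\le32\cdot2^l$. This set has $O(\ell/\delta)$ elements.

Given $u\in[0,8w]$, choose $l$ with $2^l\le\max\{1,|u-c_i(\tau)|/8\}<2^{l+1}$, and round $u$ down to a multiple $\xi$ of $\delta2^l$. Then

$$\xi\in G_i(\tau),\qquad |u-\xi|\le2\delta\max\{1,|\xi-c_i(\tau)|/8\}. \tag{8}$$

A *hidden path instance* consists of permutations $\pi_j$ of $[w]$ and sets $A_j,B_j\subset[w]$, for $j=1,\dots,k-1$, such that

$$v_1=1,\qquad v_{j+1}=\pi_j(v_j),\qquad A_j\cap B_j=\{v_j\}. \tag{9}$$

Put $v_0=1$, let $\pi_0$ be the identity, and let $F$ be the channel function of this path. The *slab* of $v$ is the interval $[8v-8,8v]$. We associate three kinds of quadratic *pieces* with the instance. In each kind, $\tau$ runs over the multiples of $\delta$ in the indicated period or stage.

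(a) For period $0$, take $\varphi_q$ for all $q\in\{\tau\}\times G_1(\tau)\times G_2(\tau)$.

(b) For stage $j$ and every $v\in[w]$, use the channel function of any sequence whose entries $j-1,j,j+1$ are $\pi_{j-1}^{-1}(v),v,\pi_j(v)$. Take its quadratics $\varphi_q$, where the address coordinate of $q$ is a multiple of $\delta$ in the slab of $v$, and the other coordinate belongs to that function's set $G_i(\tau)$.

(c) For stage $j$ and every $v\notin A_j$, take the *plugs*

$$1+t-K\big((t-\tau)^2+(u_i-\xi)^2\big),$$

where $u_i$ is the address coordinate and $\xi$ is a multiple of $\delta$ in the slab of $v$. Do the same for every $v\notin B_j$.

The pieces (b) of period $2j-1$ depend only on $\pi_{j-1}$, and those of period $2j$ only on $\pi_j$. Thus the pieces fall into groups, each of which is either fixed or determined by just one of the objects $A_j,B_j,\pi_j$. Their total number is

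$$O(kw\ell^2\delta^{-3})=O(wk^4\ell^5). \tag{10}$$

Let $\Phi$ be the maximum of all the pieces.

**Proposition 9.** *If the constant in the choice of $\delta$ is small enough, then*

1. *$F-1/2\le\Phi\le F$ on $D$;*
2. *at a nonterminal $y\in D$, the direction $e$ of Proposition 7 satisfies $\nabla\varphi(y)^Te\le-c_0/2$ for every piece $\varphi$ with $\varphi(y)=\Phi(y)$.*

*Proof.* (1) We first show that every piece is at most $F$ on $E$. For (a), and for (b) with $v=v_j$, this is Proposition 8.

Any other piece belongs to a stage $j$ and a slab $v\ne v_j$, and is at most $1+t$. Let $\tau,\xi$ be the time and address coordinates of its site, and let $u_i$ be the address coordinate of $y$. If $|t-\tau|\ge1$ or $|u_i-\xi|\ge1$, the piece is at most $-3T\le F(y)$. Otherwise $|u_i-b(v_j)|\ge3$, while (4) gives $r_i(t)\le2$ and $|c_i(t)-b(v_j)|\le1/2$. Hence $F(y)=1+t$, which proves the claim.

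Now let $y\in D$. If $y$ lies in period $0$, or in stage $j$ with its address coordinate in the slab of $v_j$, then (8) provides a site with $|y-q|_q\le3\delta$. If $y$ lies in another slab, then $F(y)=1+t$, and (9) ensures that the plugs of that slab are present. In all cases,

$$F(y)-\Phi(y)\le18K\delta^2\le1/2. \tag{11}$$

(2) By (11), $\varphi(y)>-3T$, so the time $\tau$ of this piece satisfies $|t-\tau|\le1$. Its scale in coordinate $i$ is at least $r_i(\tau)\ge r_i(t)/2$, where the unused coordinate of a plug has infinite scale. Therefore its second derivative along $e$ is at least $-8K$. Using (4), (6), (11), and $\varphi\le F$ on $E$, we obtain

$$0\le(F-\varphi)(y+\delta e)\le\delta\,\nabla(F-\varphi)(y)^Te+CK\delta^2.$$

Thus $\nabla\varphi(y)^Te\le-c_0+CK\delta\le-c_0/2$. □

## 3. The Memory Lower Bound

### 3.1. The Hidden Path Problem

An algorithm can look for $v_k$ by following the permutations, or by locating an intersection $A_j\cap B_j$. We show that neither approach, nor any mixture of them, works with small memory and few passes.

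Define a law $\nu$ on triples $(A,B,\pi)$ as follows. The permutation $\pi$ is uniform. Independently, each $v\in[w]$ receives a uniform *owner* $O_v$, which is one of the two sets, and a fair bit $z_v$. The element $v$ is placed in its owner exactly when $z_v=1$. Thus $A$ and $B$ are disjoint. The law $\mu_{v,v'}$ is obtained from $\nu$ by inserting $v$ into both sets and conditioning on $\pi(v)=v'$.

The part of the next lemma that concerns the sets is a form of the rectangle bound for disjointness; see [21, 22].

**Lemma 10.** *Let $\mathcal R=\mathcal A\times\mathcal B\times\mathcal S$ be a product set of triples with $\nu(\mathcal R)=e^{-H}>0$. Then*

$$\frac1{w^2}\sum_{v,v'}\Big(1-\frac{\mu_{v,v'}(\mathcal R)}{\nu(\mathcal R)}\Big)_+\le9\sqrt{H/w}. \tag{12}$$

*Proof.* The ratio in (12) equals $U_vV_{vv'}$, where $U_v$ is the ratio for $\mathcal A\times\mathcal B$ and $V_{vv'}=w\Pr(\pi(v)=v'\mid\mathcal S)$. Since $(1-UV)_+\le(1-U)_++(1-V)_+$, we may treat the factors separately.

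Lemma 4 with $F_v(v')=V_{vv'}^{1/2}$ gives $\mathbb E[\prod_vV_{v\pi(v)}^{1/2}\mid\mathcal S]\le e^H$. By Jensen's inequality, the relative entropies of the conditional laws of the $\pi(v)$, with respect to the uniform law, sum to at most $2H$. Pinsker's and the Cauchy–Schwarz inequalities then show that the average of $(1-V_{vv'})_+$ is at most $\sqrt{H/w}$.

Now fix $v$ and condition on the owners of all other elements. The sets $A\setminus\{v\}$ and $B\setminus\{v\}$ are then independent. Let $\alpha_0$ and $\alpha_1$ be the conditional probabilities that $A\setminus\{v\}$ and $A\cup\{v\}$, respectively, lie in $\mathcal A$. Define $\beta_0,\beta_1$ likewise for $B$, and put

$$Z=|\alpha_1-\alpha_0|\beta_0+\alpha_0|\beta_1-\beta_0|.$$

The conditional probabilities of $\mathcal A\times\mathcal B$ under $\nu$ and $\mu_{v,v'}$ are, respectively,

$$\tfrac12\alpha_0\beta_0+\tfrac14\alpha_1\beta_0+\tfrac14\alpha_0\beta_1\le\alpha_0\beta_0+Z/4,\qquad \alpha_1\beta_1\ge\alpha_0\beta_0-Z.$$

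Let $\varepsilon_v=|2\Pr_\nu(z_v=1\mid O,\mathcal A\times\mathcal B)-1|$, where $O$ lists all the owners. Averaging over the two values of $O_v$ gives $\mathbb E_\nu[\varepsilon_v1_{\mathcal A\times\mathcal B}]=\mathbb EZ/4$. Hence

$$(1-U_v)_+\le5\,\mathbb E_\nu[\varepsilon_v\mid\mathcal A\times\mathcal B].$$

The law of $(O,z)$ conditioned on $\mathcal A\times\mathcal B$ has relative entropy at most $H$ with respect to the uniform law. The chain rule and Pinsker's inequality therefore give $\sum_v\mathbb E_\nu[\varepsilon_v^2\mid\mathcal A\times\mathcal B]\le2H$. So the average of $(1-U_v)_+$ is at most $5\sqrt{2H/w}$. Finally, $1+5\sqrt2<9$. □

**Proposition 11.** *Let $k=p+2$. Suppose that an algorithm with $s$ bits makes $p$ passes over the list*

$$A_{k-1},B_{k-1},\pi_{k-1},\ \dots,\ A_1,B_1,\pi_1, \tag{13}$$

*reading each entry as a whole, and returns $v_k$ with probability at least $2/3$ on every hidden path instance. Then $s\ge w/(972p^3)$.*

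*Proof.* Choose $v_2,\dots,v_k$ independently and uniformly. Given these, draw the *layers* $(A_j,B_j,\pi_j)$ independently from $\mu_j=\mu_{v_j,v_{j+1}}$. This produces a hidden path instance. By averaging, we may fix the random string of the algorithm.

The *message* of a layer in one pass is the triple of memory states after its three entries. For a transcript $\theta$ of messages, complete or partial, let $\mathcal R_j(\theta)$ be the set of values of layer $j$ that are consistent with $\theta$. It is a product set, because each entry must map a recorded state to the next recorded state. The joint law $P$ of the path and the complete transcript satisfies

$$P(\theta\mid v_2,\dots,v_k)=\prod_j\mu_j(\mathcal R_j(\theta)).$$

We compare $P$ with a law $Q$ that has the same distribution of paths. Under $Q$, the message of layer $j$ in pass $i$ is computed from a fresh value of that layer. This value is drawn from $\nu$ if $i<j$, and from $\mu_j$ if $i\ge j$, in both cases conditioned on the current set $\mathcal R_j$. If that set has $\mu_j$-measure zero, we continue to use $\nu$.

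Let $\mathcal R_j^*$ be the set $\mathcal R_j$ after $j-1$ passes, and put $L_j=\mu_j(\mathcal R_j^*)/\nu(\mathcal R_j^*)$. In particular, $L_1=1$. The conditional probabilities defining $Q$ telescope, so $P/Q=\prod_jL_j$ on the support of $Q$. This also holds when some $L_j=0$, since then $P=0$. The total variation distance thus satisfies

$$\|P-Q\|_{TV}=\mathbb E_Q\Big(1-\prod_jL_j\Big)_+\le\sum_{j=2}^{p+1}\mathbb E_Q(1-L_j)_+. \tag{14}$$

Fix $j\ge2$. The set $\mathcal R_j^*$ is determined as soon as layer $j$ has sent its message in pass $j-1$. Because of the order (13), only the laws $\mu_1,\dots,\mu_{j-2}$ and $\nu$ have been used by then. Hence, under $Q$, the pair $(v_j,v_{j+1})$ is uniform and independent of $\mathcal R_j^*$.

Moreover, $\mathbb E_Q\ln(1/\nu(\mathcal R_j^*))$ is the sum of the conditional entropies of the first $j-1$ messages of layer $j$. It is therefore at most $3ps$. By Lemma 10 and Jensen's inequality, each term of (14) is at most $9\sqrt{3ps/w}$.

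Finally, $Q$ never uses $\mu_{k-1}$, so $v_k$ is independent of the transcript under $Q$. The output is a function of the transcript, and consequently

$$\frac23\le\frac1w+9p\sqrt{\frac{3ps}{w}}.$$

Since $w\ge8$, the assertion follows. □

### 3.2. The Lower Bound for KKT Points

Let $\mathcal H_m$ be the family of problems in $\mathcal P(4,2,3)$ with the following properties:

- They are regular and satisfy the normal cone condition.
- The objective is $f(x)=x_4$, and $x^0=(1/4,1/4,1/4,1/4)\in\Omega^0$.
- There are $m$ constraints, each affine or concave quadratic, with rational coefficients of at most $C\log m$ bits.

**Theorem 12.** *Let $m\ge2$ and $0\le\sigma\le m^{-3}$. Suppose that a $p$-pass algorithm with $s$ bits, given any problem of $\mathcal H_m$ with a tilt of size $\sigma$, returns with probability at least $2/3$ a point within distance $1/m$ of a KKT point. Then*

$$s\ge\frac{c\,m}{p^7\log^5m}. \tag{15}$$

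*The case $\sigma=0$ covers unperturbed problems.*

*Proof.* Since $s\ge1$, we may assume that $m/(p^7\log^5m)$ exceeds a large constant. Put $k=p+2$, and let $w$ be the largest power of two with $Cwk^4\log^5m\le m$.

Take a hidden path instance. Write $x=(x',x_4)$, and let $M=\operatorname{diag}(2T,R,R)$, which maps $[0,1/2]^3$ onto $D$. By (6) and (7), there is an integer $\Lambda=O(T^3w^2)$, independent of the instance, such that all coefficients of every $\varphi(Mx')/\Lambda$ have absolute value at most $1/100$. These polynomials have no mixed terms. On $[-1,1]^3$ they are therefore bounded by $0.07$, and their gradients by $0.06$. Consider

$$\min\ x_4,\qquad\text{s.t.}\quad \varphi(Mx')/\Lambda-x_4\le0\ \text{ for every piece }\varphi,\quad x'\in[0,\tfrac12]^3,\quad x_4\le\tfrac12. \tag{16}$$

List the fixed constraints first and the other groups in the order (13). Pad with copies of $-1\le0$, so that each group has a fixed length and the total is $m$. This is possible by (10). Every coefficient is obtained by a bounded number of arithmetic operations on numbers of $O(\log m)$ bits.

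We check that (16) belongs to $\mathcal H_m$. Its feasible set lies in $(-1,1)^4$, and $x^0\in\Omega^0$. At a feasible point, the direction $x^0-x$ strictly decreases each active linear constraint. If a piece is active, then $x_4\le0.07$, and its constraint has derivative at most $0.06\sqrt3/4-0.18<0$ in this direction. This proves positive independence.

For (2), let $x\in X$ and $\gamma=g_{\max}(x)_+$. Projecting $x'$ onto the cube moves it by at most $\sqrt3\gamma$. A change of $x_4$ by at most $(1+0.06\sqrt3)\gamma$ then restores feasibility. So $\kappa=3$ is admissible.

For the normal cone condition, take $x\in\Omega\setminus\Omega^0$ and a vector of $N(x)$. Let $\lambda$ be its total multiplier on the pieces. If $\lambda=0$, the vector is normal to a convex polyhedron containing $\Omega$, and the condition is clear. If $\lambda>0$, the constraint $x_4\le1/2$ is inactive, and the vector has the form $(\Delta,-\lambda)$ with

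$$\Delta=\lambda\bar g+\bar n,\qquad \|\bar g\|\le0.06,$$

where $\bar n$ is normal to the cube at $x'$. If $x'+\Delta$ lies in the cube, then $\bar n^T\Delta\le0$, and hence $\|\Delta\|\le\lambda$. It follows that $\Phi(M(x'+\Delta))/\Lambda\ge x_4-0.06\lambda>x_4-\lambda$. So $x+(\Delta,-\lambda)$ is infeasible.

Next, let $x$ be a KKT point of (16) with tilt $a=(a',a_4)$. The last component of the KKT equation shows that the multipliers of the pieces sum to at least $1+a_4\ge1/2$. Suppose that $y=Mx'$ is nonterminal, and take $e$ from Proposition 9. The direction $M^{-1}e$ is feasible for the cube and has norm at most $1$. Multiplying the first three components of the KKT equation by it gives

$$0\le\|a'\|-\frac{c_0}{4\Lambda}.$$

This is false for large $m$, because $\|a'\|\le\sqrt3m^{-3}$ and $\Lambda=O(m^2)$. Thus every KKT point is terminal.

Since $m\ge R$, a point within $1/m$ of a KKT point determines $b(v_k)$ within $1.1$, and hence determines $v_k$. Each group of constraints can be generated from the corresponding entry of (13), and the tilt can be included in the random string. Proposition 11 now gives $s\ge w/(972p^3)$, which is (15). □

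*Remarks.* (i) One pass and $O(m\log m)$ bits suffice to store a problem of $\mathcal H_m$. So (15) is optimal up to a factor polynomial in $p$ and $\log m$.

(ii) A method with polylogarithmic memory needs $m^{1/7-o(1)}$ passes on some problem of $\mathcal H_m$. This applies to the methods of [2, 3] in polylogarithmic precision, whatever their step size and flattening rules.

(iii) For $m^{-3}<\sigma\le1/8$, apply the theorem with $\lfloor\sigma^{-1/3}\rfloor$ constraints and pad the list. This gives $p^7s\ge c\,\sigma^{-1/3}/\log^5(1/\sigma)$.

(iv) Three variables suffice if the normal cone condition and the bound on $\kappa$ are dropped. Minimize $-t$ over $\{y\in D\mid\Phi(y)\le0\}$, for which $(1,2,2)$ is an interior point. Where $\Phi=0$, Proposition 9 gives $0\le\Psi\le1/2$, so its direction $e$ has $e_0=0$. Adding to $e$ a small vector toward the center of $D$ proves regularity. Multiplying the KKT equation by $e$ shows that the multipliers of all pieces vanish. Hence every KKT point has $t=T$ and $\|\zeta\|<1$, and determines $v_k$.

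## 4. The Reweighting Procedure for Tilted Problems

Throughout this section, (1) belongs to $\mathcal P(n,d,\kappa)$, $m\ge3$, the tilt has size $\sigma\in(0,1]$, and $0<\vartheta<1/3$. The normal cone condition is not needed. On $X$, the derivatives of $f_a$ and the $g_i$ of order at most three are bounded by $C$.

### 4.1. The Working Set

The proof of the first proposition is the contact set argument familiar from Jensen's lemma [23].

**Proposition 13.** *Let $\gamma=\vartheta\sigma/n$. With probability at least $1-\vartheta$, there is $x^*\in\Omega$ such that*

$$f_a(x)-f_a(x^*)\ge\frac\gamma2\|x-x^*\|^2,\qquad x\in\Omega. \tag{17}$$

*Proof.* Let $b\in[-\sigma+\gamma,\sigma-\gamma]^n$, and let $x^*$ be any minimizer of $f_b-\frac\gamma2\|\cdot\|^2$ on $\Omega$. Then $a=b-\gamma x^*$ lies in $[-\sigma,\sigma]^n$, and expanding the square gives (17).

For two such triples $(a,b,x^*)$ and $(\tilde a,\tilde b,\tilde x^*)$, optimality gives $(b-\tilde b)^T(x^*-\tilde x^*)\le0$. Therefore $\|a-\tilde a\|\ge\|b-\tilde b\|$. So $a\mapsto b$ is a well-defined $1$-Lipschitz map from the compact set of these $a$ onto the smaller cube. That set has probability at least $(1-\gamma/\sigma)^n\ge1-\vartheta$. □

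**Proposition 14.** *There is $\rho_0\in(0,1)$ with $\log(1/\rho_0)\le C\log(m\kappa/(\vartheta\sigma))$ for which the following holds with probability at least $1-\vartheta$. Every global minimizer $x^*$ has a set $B$ of at most $n$ constraints such that*

$$x\in X,\quad g_B(x)\le0,\quad 0<\|x-x^*\|\le\rho_0\quad\Longrightarrow\quad f_a(x)>f_a(x^*). \tag{18}$$

*Proof.* By (2), $x^*$ minimizes $f_a+C\kappa(g_{\max})_+$ over $X$, and it is interior to $X$. Hence it has KKT multipliers with sum at most $C\kappa$. Choose a vertex of the multiplier polyhedron at which this sum is least. Its support $B$ has linearly independent gradients.

For any $B$ with $|B|\le n$, let $M_B$ be the set of $x\in(-1,1)^n$ at which $g_B=0$ and $A=\nabla g_B$ has rank $|B|$. This is an analytic manifold of dimension $n-|B|$. By the Crofton formula and Bézout's bound, its volume in that dimension is at most $C$. Define

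$$\Gamma_B(x,\lambda)=-\nabla f(x)-\nabla g_B(x)\lambda,\qquad (x,\lambda)\in M_B\times(0,C\kappa]^B.$$

The KKT equation reads $a=\Gamma_B(x^*,\lambda)$. Let $H$ be the Hessian of the Lagrangian, and let the columns of $Z$ be an orthonormal basis of $\ker A^T$. The Jacobian of $\Gamma_B$ is

$$J=|\det(HZ,\,A)|=|\det(Z^THZ)|\sqrt{\det(A^TA)}\le C\kappa^n,$$

where empty determinants equal $1$.

By the area formula, the image of the set where $J\le\eta$ or some $\lambda_i\le\eta$ has volume at most $C\kappa^{2n}\eta$. There are at most $(m+1)^n$ sets $B$. For $\eta=c\vartheta(\sigma/(m\kappa^2))^n$, the tilt avoids all these images with probability at least $1-\vartheta$.

The points of $M_B$ at which some $g_j$ vanishes without vanishing on the whole connected component form a null set, by analyticity. Their image under $\Gamma_B$ is also null, and we discard those tilts. A neighborhood of $x^*$ in $M_B$ is then feasible, so $Z^THZ$ is positive semidefinite.

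Since $J>\eta$, there is a number $N\ge2$, independent of $a$ and with $\log N\le C\log(m\kappa/(\vartheta\sigma))$, having two properties. The multipliers $\lambda_i$, the singular values of $A$, and the eigenvalues of $Z^THZ$ are at least $1/N$. The second and third derivatives of $g_B$ and of the Lagrangian are bounded by $N$ on $X$.

Let $x=x^*+e\in X$ satisfy $g_B(x)\le0$ and $0<\|e\|\le\rho_0:=1/(25N^5)$. Expanding the Lagrangian gives

$$f_a(x)-f_a(x^*)\ge\tfrac12e^THe-N\|e\|^3+\|g_B(x)\|/N. \tag{19}$$

Let $e^\perp$ be the component of $e$ in the range of $A$. If $\|e^\perp\|\le\|e\|/(8N^2)$, then

$$e^THe\ge\frac{\|e-e^\perp\|^2}{N}-3N\|e\|\|e^\perp\|\ge\frac{\|e\|^2}{2N},$$

and the right side of (19) is positive. Otherwise $\|g_B(x)\|\ge\|e\|/(8N^3)-N\|e\|^2$, and the right side is at least $\|e\|/(8N^4)-3N\|e\|^2>0$. □

**Theorem 15.** *Put*

$$h=\Big\lceil C\Big(\frac{\kappa}{\vartheta\sigma}\Big)^{n/2}\log\frac{m\kappa}{\vartheta\sigma}\Big\rceil. \tag{20}$$

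*With probability at least $1-2\vartheta$, the tilted problem has a unique global minimizer $x^*$, and there is a set $W$ of at most $h$ constraints such that $x^*$ is also the unique global minimizer of $f_a$ on $\{x\in X\mid g_W(x)\le0\}$.*

*Proof.* Assume (17) and (18). Put $g_0=f_a-f_a(x^*)$ and $G=\max\{g_0,g_{\max}\}\ge0$. For $x\in X$, let $\bar x$ be a nearest feasible point. By (2) and (17),

$$\|x-\bar x\|\le\kappa G(x),\qquad \frac\gamma2\|\bar x-x^*\|^2\le g_0(\bar x)\le C\kappa G(x).$$

Since $X$ is bounded, it follows that $G(x)\ge\gamma_1\|x-x^*\|^2$ on $X$, with $\gamma_1=c\gamma/\kappa$.

For each $r=2^j\rho_0\le2\sqrt n$, $j\ge0$, cover $\{x\in X\mid r\le\|x-x^*\|\le2r\}$ by at most $C\gamma_1^{-n/2}$ balls centered in this set, each of radius $c\sqrt{\gamma_1}\,r\le r/2$. Let $U$ be the intersection of one such ball with $X$. Then $G\ge\gamma_1r^2/4$ on $U$. If the constant in the radius is small, each $g_i$, $0\le i\le m$, differs on $U$ by at most $\gamma_1r^2/12$ from its linearization $l_i$ at the center. Consequently, the convex sets

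$$\{x\in U\mid l_i(x)\le\gamma_1r^2/12\},\qquad i=0,\dots,m,$$

have no common point. By Helly's theorem, at most $n+1$ of them already have no common point. The corresponding functions $g_i$ cannot all be nonpositive at a point of $U$.

Let $W$ consist of $B$ and all nonzero indices selected in this way. Then $|W|\le h$. A point $x\in X$ with $g_W(x)\le0$ and $g_0(x)\le0$ lies in none of the balls, so $\|x-x^*\|<\rho_0$. By (18), $x=x^*$. □

### 4.2. The Procedure

The following is Clarkson's reweighting method [5], with the weights represented by past iterates as in [7]. It does not need to know $W$.

**Algorithm 1.**

*Input.* The number $h$ of (20) and an integer $3\le\omega\le m$. Start with an empty list $\mathcal L$ of points. The weight of constraint $i$ is $\omega^{n_i}$, where $n_i$ counts the points of $\mathcal L$ that violate it.

*Step 1.* In one pass, draw $\lceil Ch\omega\log(h\omega)\rceil$ constraints independently, with probabilities proportional to the weights.

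*Step 2.* Compute a global minimizer $x$ of $f_a$ over $X$ subject to the sampled constraints.

*Step 3.* In a second pass, compute the fraction of the total weight carried by the constraints that $x$ violates. If it is zero, return $x$. If it is at most $1/(2h\omega)$, append $x$ to $\mathcal L$.

*Step 4.* Report failure if $\lceil Ch\ln m/\ln\omega\rceil$ rounds have been made. Otherwise go to Step 1.

**Theorem 16.** *Any point returned by Algorithm 1 is an exact global minimizer of the tilted problem, and a point is returned with probability at least $1-3\vartheta$. The algorithm makes $O(h\log m/\log\omega)$ passes and retains $O(h\omega\log(h\omega)+h\log m)$ numbers. In particular, for fixed $n,d,\kappa,\sigma,\vartheta$,*

1. *$O(\log^2m)$ passes and $O(\log^2m)$ stored numbers suffice;*
2. *with unrestricted memory, $O(m\log m)$ arithmetic operations, comparisons, and random draws suffice.*

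*Proof.* Step 2 solves a relaxation, so its solution is globally optimal whenever it is feasible.

Assume the conclusion of Theorem 15. An infeasible iterate has $f_a(x)\le f_a(x^*)$ and $x\ne x^*$, so it violates a constraint of $W$. When $|\mathcal L|=t\ge1$, some constraint of $W$ therefore has weight at least $\omega^{t/h}$. Each appended point multiplies the total weight by at most $1+1/(2h)$. Hence

$$\omega^{t/h}\le me^{t/(2h)},\qquad\text{and so}\qquad t\le\frac{2h\ln m}{\ln\omega}.$$

The condition $g_i(x)>0$ is linear in the coefficient vector of $g_i$. Since $x$ violates no sampled constraint, Lemma 5 shows that each round returns or appends its point with conditional probability at least $1/2$. As $h\ge\ln(1/\vartheta)$, Chernoff's bound shows that failure is reported with probability at most $\vartheta$.

Step 1 uses one weighted reservoir for each draw, and the weights are recomputed from $\mathcal L$. By Lemma 6, each point of $\mathcal L$ occupies $O(1)$ numbers. This proves the general bounds, and $\omega=3$ gives item 1.

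For item 2, store the weights and take $\omega=\max\{3,\lceil m^\alpha\rceil\}$. Choose $\alpha=\alpha(n,d)>0$ so small that Step 2 costs $O(m)$ operations by Lemma 6. There are then $O(\log m)$ rounds, each of cost $O(m)$. □

*Remarks.* (i) Theorem 16 applies to the family $\mathcal H_m$, since $\kappa=3$ there. A tilt of any fixed size thus reduces the memory needed by algorithms with polylogarithmically many passes from nearly linear to polylogarithmic.

(ii) The point found solves the tilted problem, and the cost grows as a power of $1/\sigma$. By Remark (iii) of Section 3, such a power cannot be avoided for $n=4$.

## 5. Conclusions

The hypotheses that make the aggregate constraint homotopies globally convergent do not allow any method to guarantee both few passes and small memory. With four variables and quadratic constraints, polylogarithmically many passes already require nearly linear memory. For polynomial problems with a fixed error bound constant, a random tilt of fixed size removes the difficulty: with any prescribed probability below one, logarithmically many constraints determine the global minimizer, and it can be found in nearly linear time.

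The constants in the positive result grow at least exponentially with $n$, and no practical efficiency is claimed for the procedure. The lower bound uses an unfavorable order of the constraints. The best power of $p$ in (15), the case of randomly ordered constraints, and the case of fewer than four variables under the normal cone condition are not settled here.

## References

[1] G. Feng, Z. Lin, and B. Yu, "Existence of an interior pathway to a Karush-Kuhn-Tucker point of a nonconvex programming problem," *Nonlinear Analysis*, vol. 32, pp. 761–768, 1998.

[2] B. Yu, G. C. Feng, and S. L. Zhang, "The aggregate constraint homotopy method for nonconvex nonlinear programming," *Nonlinear Analysis*, vol. 45, pp. 839–847, 2001.

[3] Z. Zhou and B. Yu, "The flattened aggregate constraint homotopy method for nonlinear programming problems with many nonlinear constraints," *Abstract and Applied Analysis*, vol. 2014, Article ID 430932, 2014.

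[4] N. Megiddo, "Linear programming in linear time when the dimension is fixed," *Journal of the ACM*, vol. 31, pp. 114–127, 1984.

[5] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *Journal of the ACM*, vol. 42, pp. 488–499, 1995.

[6] T. M. Chan and E. Y. Chen, "Multi-pass geometric algorithms," *Discrete & Computational Geometry*, vol. 37, pp. 79–102, 2007.

[7] S. Assadi, N. Karpov, and Q. Zhang, "Distributed and streaming linear programming in low dimensions," in *Proceedings of PODS*, 2019.

[8] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd edition, Springer, 2006.

[9] S. A. Vavasis, "Black-box complexity of local minimization," *SIAM Journal on Optimization*, vol. 3, pp. 60–80, 1993.

[10] A. Hollender and M. Zampetakis, "The computational complexity of finding stationary points in non-convex optimization," arXiv:2310.09157.

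[11] Y. Babichenko, S. Dobzinski, and N. Nisan, "The communication complexity of local search," in *Proceedings of STOC*, 2019.

[12] Y. Babichenko and A. Rubinstein, "Communication complexity of Nash equilibrium in potential games," in *Proceedings of FOCS*, 2020.

[13] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM Journal on Computing*, vol. 22, pp. 211–219, 1993.

[14] S. Assadi, Y. Chen, and S. Khanna, "Polynomial pass lower bounds for graph streaming algorithms," in *Proceedings of STOC*, 2019.

[15] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time," *Journal of the ACM*, vol. 51, pp. 385–463, 2004.

[16] J. E. Spingarn and R. T. Rockafellar, "The generic nature of optimality conditions in nonlinear programming," *Mathematics of Operations Research*, vol. 4, pp. 425–430, 1979.

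[17] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, "Generic minimizing behavior in semialgebraic optimization," *SIAM Journal on Optimization*, vol. 26, pp. 513–534, 2016.

[18] S. M. Robinson, "Stability theory for systems of inequalities, part II: differentiable nonlinear systems," *SIAM Journal on Numerical Analysis*, vol. 13, pp. 497–513, 1976.

[19] E. Carlen, E. H. Lieb, and M. Loss, "An inequality of Hadamard type for permanents," *Methods and Applications of Analysis*, vol. 13, pp. 1–18, 2006.

[20] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete & Computational Geometry*, vol. 2, pp. 127–151, 1987.

[21] A. A. Razborov, "On the distributional complexity of disjointness," *Theoretical Computer Science*, vol. 106, pp. 385–390, 1992.

[22] M. Braverman and A. Moitra, "An information complexity approach to extended formulations," in *Proceedings of STOC*, 2013.

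[23] M. G. Crandall, H. Ishii, and P.-L. Lions, "User's guide to viscosity solutions of second order partial differential equations," *Bulletin of the American Mathematical Society*, vol. 27, pp. 1–67, 1992.
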